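# First Exit Times of Heavy-Tailed SGD on Piecewise Linear Losses: Branching Limits and the Sharp Step-Size Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The metastability of stochastic gradient descent (SGD) is often studied through a stochastic differential equation (SDE) driven by an $\alpha$-stable Lévy motion, on the premise that a small step-size makes the two behave alike. The known justifications require a continuous gradient, which ReLU networks do not have. We settle the question for generic piecewise linear losses in every dimension, where the gradient flow need not be unique. We prove that, as the noise amplitude $\varepsilon$ vanishes, the SDE and its discretization converge to gradient flows that branch at random. For $\alpha<2$ we also obtain their exit laws and their limiting Markov chains on the local minima. The step-size $\eta$ enters these limits through $\rho=\eta\varepsilon^{-\alpha/(\alpha-1)}$, and the discretization inherits the exit laws of the SDE on all such losses if and only if $\rho\to0$. For SGD, $\rho$ is proportional to the batch size and does not depend on $\eta$, so no step-size is small enough. In an explicit example, the exit time of SGD grows with the height of the basin, while that of the SDE does not.

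## 1 Introduction

Training a neural network amounts to minimizing a non-convex risk $f:\mathbb R^d\to\mathbb R$. The usual method is SGD,
$$W^{k+1}=W^k-\eta\big(\nabla f(W^k)+\xi_k\big),\tag{1}$$
where $\eta$ is the step-size and $\xi_k$ is the error made by estimating the gradient from a batch of $b$ examples. Following the heavy-tailed model of [2], suppose that $\xi_k$ is an average of $b$ independent errors whose coordinates are independent and symmetric $\alpha$-stable, with scale $\sigma$ and $\alpha\in(1,2]$. Then (1) is the Euler scheme
$$W^{k+1}=W^k-\eta\nabla f(W^k)+\varepsilon\eta^{1/\alpha}\zeta_k,\tag{2}$$
with standard stable vectors $\zeta_k$, for the SDE
$$dW(t)=-\nabla f(W(t))\,dt+\varepsilon\,dL_t,\tag{3}$$
at the noise amplitude
$$\varepsilon=\sigma(\eta/b)^{1-1/\alpha}.\tag{4}$$
For smooth $f$ and $\alpha<2$, the solution of (3) leaves a basin after a time of order $\varepsilon^{-\alpha}$. The constant depends on the width of the basin and not on its height [3, 4]. This fact underlies the heavy-tailed explanation of why SGD favors wide minima.

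Nguyen, Şimşekli, Gürbüzbalaban and Richard [1] asked how small $\eta$ must be for (2) to inherit the exit times of (3). They found a sufficient condition for Hölder gradients, after adding a Brownian term to make Girsanov's theorem available. For Lipschitz gradients, Wang and Rhee [5, 6] later derived the exit law of the recursion directly, and it has the same form as that of the SDE. These results do not apply to ReLU networks, which are used in the experiments of [1].

The difficulty is that a ReLU loss has sharp valleys. They collect an open set of trajectories in finite time, and they can fork. Beyond a fork, the gradient flow does not determine which minimum is reached, so even the basins are undefined. The general theory of nonsmooth SGD [7, 8] shows that the iterates stay close to the *set* of subgradient curves, without saying which curve is followed.

In this study, we treat (2) and (3) on generic piecewise linear losses, with no Brownian term and no restriction on the dimension.

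- We prove that the small-noise limit exists from every initial point. It is a randomly branching gradient flow (Theorem 1).
- We derive the exit laws and the limiting Markov chain on the local minima (Theorem 2).
- We show that $\eta=o(\varepsilon^{\alpha/(\alpha-1)})$ is necessary and sufficient for (2) to inherit the exit laws of (3) on this class (Theorem 3 and Corollary 1). By (4), SGD violates this condition however small $\eta$ is (Corollary 2).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball and $\Rightarrow$ for convergence in law. Constants $c,C$ may change between lines.

## 2 Technical Background

**Stable Lévy motion.** The coordinates of $L$ are independent, with characteristic function $e^{-t|\omega|^\alpha}$ at time $t$. For $\alpha<2$, each has Lévy measure $c_\alpha|z|^{-1-\alpha}dz$. When we work in a subspace of $\mathbb R^d$, $L$ denotes the orthogonal projection onto it. This projection is self-similar and has a smooth, bounded, positive density $p_t$ with $\|\nabla p_t\|_{L^1}=Ct^{-1/\alpha}$. The standard maximal inequality, and its sum over dyadic time intervals, give
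$$\begin{aligned}&\mathbb P\Big[\sup_{s\le t}|L_s|>u\Big]\le Ctu^{-\alpha},\\&\mathbb P\big[\exists s\geq0:|L_s-L_t|>\delta(K+|s-t|)\big]\le C_\delta K^{1-\alpha}.\end{aligned}\tag{5}$$

**Piecewise linear landscapes.** A *landscape* is a continuous function $f$ that is affine on each polyhedron of a finite polyhedral complex covering the space. The relative interiors of these polyhedra are the *faces*, and faces of full dimension are *cells*. We write $F\le G$ if $F\subset\overline G$. The *star* $\operatorname{st}F=\bigcup_{G\ge F}G$ is open.

Let $P_F$ be the orthogonal projection onto the direction space $T_F$ of $F$, and let $Q_F=I-P_F$. The *velocity* of $F$ is $v_F=-\nabla(f|_F)\in T_F$. Then $P_Fv_G=v_F$ whenever $F\le G$. We set $\nabla f=-v_F$ on $F$.

A *cone* is a positively homogeneous landscape whose faces are conic and include the apex $\{0\}$. Fix $x_F\in F$. There is a cone $g_F$ on $T_F^\perp$ such that, on $\operatorname{st}F$,
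$$f(x)=f(x_F)-\langle v_F,x-x_F\rangle+g_F\big(Q_F(x-x_F)\big).\tag{6}$$
It has one face $G/F$ for each $G\ge F$, with velocity $v_G-v_F$, and $(g_F)_{G/F}=g_G$. We call $Q_F(x-x_F)$ the *normal component* of $x$.

A cone is *stable* if it is positive away from the apex. A face $F$ is stable if $g_F$ is; in particular, cells are stable. An *exit* of $F$ is a stable face $G\ge F$ with $v_G-v_F\in G/F$. The exits of a cone are those of its apex. A stable face is its own only exit.

**Gradient curves.** Let $\partial f(x)$ be the convex hull of the gradients of the cells adjacent to $x$. A *gradient curve* is a Lipschitz solution of $\gamma'\in-\partial f(\gamma)$. While $\gamma\in\operatorname{st}F$, (6) shows that $P_F\gamma'=v_F$ and that the normal component is a gradient curve of $g_F$. Hence $\gamma'=v_F$ almost everywhere on $\{\gamma\in F\}$, and $(f\circ\gamma)'=-|\gamma'|^2$.

A *piece* of $\gamma$ is a maximal open time interval spent in one face. We call $\gamma$ *admissible* if all its pieces lie in stable faces.

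**Selection by small noise.** Bafico and Baldi [10] determined which solutions of an ill-posed one-dimensional ODE are selected by vanishing noise. The rescaling that balances drift against noise, which we also use, appears in [11, 12]. In higher dimension there are results for a discontinuity along one hyperplane [13], for order-based drifts [14] and for an isolated singular point [15]. For general vector fields the limit may not exist [16]. Simpson [19] observed that different perturbations can resolve a singularity of a piecewise smooth system differently, and [9] studies how noise makes subgradient descent avoid sharply repulsive points.

Our picture of motion along stable faces, with scattering at unstable ones, is taken from Malyshev's theory of random walks in orthants [17]. In that setting, scaling limits can fail to exist even in the plane [18]. We show that a gradient structure guarantees their existence in every dimension.

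## 3 Assumptions and the Main Results

**A1.** *$f$ is a landscape, and $v_F\ne v_G$ whenever $F<G$.*

**A2.** *$f(w)\to\infty$ as $|w|\to\infty$, and $\alpha<2$.*

Assumption A1 is generic. Adding $\langle u,\cdot\rangle$ to $f$ changes $v_G-v_F$ by $-(P_G-P_F)u$, so every landscape satisfies A1 after almost every linear tilt. The cones $g_F$ inherit A1.

For example, take a ReLU network of any depth with the hinge or absolute loss and an $\ell_1$ penalty. Its risk, as a function of the first-layer weights and all the biases, is a coercive landscape.

We treat $\eta$ and $\varepsilon$ as free parameters. We write $W(t)=W^{\lfloor t/\eta\rfloor}$ for (2), and let $\eta=0$ stand for (3), which has a unique weak solution (Lemma 5). We consider the regime
$$\varepsilon\to0,\qquad \eta\,\varepsilon^{-\alpha/(\alpha-1)}\to\rho\in[0,\infty).\tag{7}$$
The SDE has $\rho=0$. By (4), SGD has $\rho=b\,\sigma^{-\alpha/(\alpha-1)}$.

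**Theorem 1.** *Assume A1 and $\alpha\in(1,2]$. For all $x,y\in\mathbb R^d$ and $\rho\ge0$, there is a law $\Pi^\rho_{x,y}$ on admissible curves from $x$ with the following property. If $W(0)=x+\varepsilon^{\alpha/(\alpha-1)}y$, then under (7), $W$ converges in law to $\Pi^\rho_{x,y}$, uniformly on compact time intervals.*

*The limit has finitely many pieces in bounded time. It moves with velocity $v_G$ in a stable face $G$ until it reaches a face $F<G$, and then continues in a random exit of $F$. If $\dim F=\dim G-1$, this exit is independent of the past and has a law $\pi^\rho_{F,G}$ that charges every exit.*

Under A1 and A2, every face $G$ of positive dimension has $v_G\ne0$. Otherwise $G$ would be bounded, and its vertices would violate A1. Hence the local minima $\bar w_1,\dots,\bar w_J$ are exactly the stable vertices, and every admissible curve stops at one of them in finite time.

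Let $\mu_i^\rho$ be the equilibrium law of the rescaled fluctuations around $\bar w_i$, constructed in Lemma 4(a). With $e_l$ the coordinate vectors, define for $i\ne j$
$$q^\rho_{ij}=\sum_{l=1}^d\iint\Pi^\rho_{\bar w_i+ze_l,\,y}\big[\gamma(\infty)=\bar w_j\big]\,\mu_i^\rho(dy)\,\frac{c_\alpha\,dz}{|z|^{1+\alpha}},\tag{8}$$
and let $q^\rho_i=\sum_{j\ne i}q_{ij}^\rho$. The rates are finite because the integrand vanishes for small $z$. For $W(0)=\bar w_i$ and any sufficiently small fixed $r>0$, define the *first exit time*
$$\tau=\inf\Big\{t\ge0:\ W(t)\in\bigcup\nolimits_{j\ne i}B(\bar w_j,r)\Big\}.$$

**Theorem 2.** *Assume A1 and A2, and let $W(0)=\bar w_i$. Under (7), the finite-dimensional distributions of $W(\varepsilon^{-\alpha}t)$ converge to those of the Markov chain on the local minima with rates (8). Moreover,*
$$\mathbb P[\varepsilon^\alpha\tau>t]\to e^{-q_i^\rho t}\qquad\text{for all }t>0.$$

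The next result shows that the dependence on $\rho$ is real and can be arbitrarily strong.

**Theorem 3.** *There is a coercive landscape $f_*$ on $\mathbb R^2$, satisfying A1 and having two local minima, with the following property. For each $\alpha\in(1,2)$ there are $c,C>0$ such that, for all $\lambda,\rho>0$,*
$$q^0_{12}(\lambda f_*)=q^0_{12}(f_*)>0,\qquad 0<q_{12}^\rho(\lambda f_*)\le C\lambda^{-\alpha}\rho^{1-\alpha}.$$
*Also, $c\le q^\rho_{21}(\lambda f_*)\le C$ for all $\lambda>0$ and $\rho\ge0$.*

**Corollary 1.** *Let $\alpha\in(1,2)$ and let $\eta=\eta(\varepsilon)\to0$. The following are equivalent.*

1. *For every $f$ satisfying A1 and A2, every initial minimum and every $t>0$, the values of $\mathbb P[\varepsilon^\alpha\tau>t]$ for (2) and (3) differ by $o(1)$.*
2. *$\eta=o(\varepsilon^{\alpha/(\alpha-1)})$.*

**Corollary 2.** *Fix $\alpha\in(1,2)$, $b$ and $\sigma$, and let $\eta\to0$ in SGD and in its SDE.*

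1. *On $\lambda f_*$, the mean of the limiting exit law from $\bar w_1$ is at least $c\,b^{\alpha-1}(\lambda/\sigma)^\alpha$ times as large for SGD as for the SDE.*
2. *For every $\delta>0$, some loss satisfying A1 and A2 has a minimum whose stationary probability is above $1-\delta$ for the limiting chain of SGD and below $\delta$ for that of the SDE.*

**Exit time versus step-size and batch size.** The SDE depends on $\eta$ and $b$ only through $\eta/b$, which is the basis of the linear scaling rule. For smooth losses, the dominance of noise over the gradient is known to matter for this rule at finite step-sizes [20]. Here the discrepancy survives as $\eta\to0$. The reason is that a kink looks the same at every scale, so a smaller step does not resolve it any better.

**Exit time versus height of local minima.** Multiplying $f$ by $\lambda$ changes all heights and no widths. It leaves the limiting exit law of the SDE unchanged. For SGD, the limiting exit time can grow at least like $\lambda^\alpha$.

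## 4 Proof Overview

We work at the scale where drift and noise balance. Put $n=\varepsilon^{-\alpha/(\alpha-1)}$, $\rho_n=\eta n$ and $f_n=nf(\cdot/n)$. Let $[s]$ be the largest multiple of the step not exceeding $s$. Then $W$ has the law of $Y_{[nt]}/n$, where
$$Y_t=Y_0-\int_0^t\nabla f_n(Y_{[s]})\,ds+L_t\tag{9}$$
has step $\rho_n$. We write $X_n(t)=Y_{nt}/n$.

For a cone, $f_n=f$, and we call $Y$ the *cone process*. By (6), while $X_n\in\operatorname{st}F$, the normal component of $Y$ is the cone process of $g_F$, and
$$d(P_FY_t)=v_F\,dt+P_F\,dL_t.\tag{10}$$

From now on A1 holds and, unless stated otherwise, steps lie in $(0,\bar\rho]$ for an arbitrary fixed $\bar\rho$. We use the Markov property only at grid times. The SDE is recovered at the end by approximation.

The first task is to control the deterministic curves. In a cone $g$, let $\kappa=\min_{G\ne\{0\}}|v_G|^2>0$ and $\theta=\gamma/|\gamma|$. Since $g(x)=-\langle v_G,x\rangle$ on $G$, away from the apex we have
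$$(|\gamma|^2)'=-2g(\gamma),\qquad (g\circ\gamma)'\le-\kappa,\qquad (g\circ\theta)'=-|\gamma|\,|\theta'|^2.\tag{11}$$
In a stable cone, $g$ is comparable to the norm. A gradient curve from $x$ therefore stays within $C|x|$ of the apex and is absorbed there by time $C|x|$. The last identity in (11) rules out spiraling, as in the proof of Thom's gradient conjecture [21].

**Lemma 1.** *A gradient curve consists of finitely many pieces on every bounded interval. In a cone, this also holds on $[0,\infty)$.*

Next, noise removes the curves that linger on unstable faces.

**Lemma 2.** *If $Y_0/n$ is bounded, then $(X_n)$ is tight and every limit law is carried by admissible curves.*

An admissible curve cannot leave a stable face $G$ before reaching its boundary, because its normal component is absorbed at zero. It is therefore determined by the exits that it chooses. These choices are made by cone processes.

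**Lemma 3.** *Let $Y$ be a cone process.*

*(a) Almost surely, $V=\lim_{t\to\infty}Y_t/t$ exists and is the velocity of an exit.*

*(b) If $m\to\infty$ and $Y_0/m$ is bounded, then in every joint limit of $(Y_{m\cdot}/m,V)$, the second component is the final velocity of the first.*

*(c) For fixed $Y_0=y$, the convergence $Y_t/t\to V$ holds in probability uniformly in the step $\rho$. The law $\chi^\rho(y)$ of $V$ extends to a continuous function of $\rho\in[0,\bar\rho]$.*

A macroscopic curve arrives from infinity on the scale of (9), so we also need the cone process to forget its starting point.

**Lemma 4.** *Consider cone processes with steps $\rho_m\to\rho\ge0$.*

*(a) If the cone is stable, there is a law $\mu^\rho$ such that $Y_{t_m}\Rightarrow\mu^\rho$ whenever $t_m\to\infty$ are grid times and $Y_0=o(t_m)$. In that case, also $\sup_{t_m\le s\le3t_m}|Y_s|=O_{\mathbb P}(t_m^{1/\alpha})$.*

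*(b) Let $H$ be a stable ray with $-v_H\in H$, and put $e=-v_H/|v_H|$. There is a law $\pi^\rho$, charging every exit, such that $\chi^{\rho_m}(y_m)\to\pi^\rho$ whenever $|y_m|\to\infty$ and $y_m/|y_m|\to e$.*

Lemma 4(b) handles a curve that reaches a face one dimension lower. Assumption A1 also allows a curve to run exactly into a corner. The outcome is then decided by fluctuations of size $n^{1/\alpha}$. At that scale we meet the same problem again, either at a face of smaller codimension or with a smaller speed of approach. An induction then proves Theorem 1. Theorem 2 follows by separating large and small jumps, as in [3, 4].

## 5 An Explicit Illustration

Write $w=(x,y)$ and let $f_*=\min(f_1,f_2)$, where
$$\begin{aligned}f_1&=\max(10y-2x,\ -y-2x,\ y-x,\ x-50),\\ f_2&=\max(10y-2x,\ -y-2x,\ -y-x,\ x-23).\end{aligned}$$
Its local minima are $\bar w_1=(20,-10)$ and $\bar w_2=(11,1)$. Every landscape is computed by a ReLU network [23]. So, up to a constant, $f_*$ is the absolute loss on one example of a ReLU network whose linear input layer is trained.

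On $\{x<11\}$, $f_*$ equals the cone $g=\max(10y-2x,\,-y-2x,\,-x-|y|)$. With $x_+=\max(x,0)$, its sectors are as follows.

| Sector | Region | Velocity |
|---|---|---|
| $S_1$ | $y>x_+/11$ | $(2,-10)$ |
| $S_2$ | $0<y<x/11$ | $(1,1)$ |
| $S_3$ | $-x/2<y<0$ | $(1,-1)$ |
| $S_4$ | $y<-x_+/2$ | $(2,1)$ |

The negative $x$-axis is a valley that flows into the origin. There it forks into the two exits of $g$: the upper valley $y=x/11$, which leads to $\bar w_2$, and the lower valley $y=-x/2$, which leads to $\bar w_1$.

The SDE takes each branch with positive probability. A discrete step from the steep wall $S_1$, however, throws the iterate far down the gentle side, a bias of the kind noted for asymmetric valleys in [22]. Let $p(\rho)$ be the limiting probability of the upper branch. We prove that
$$p(\rho)>0\ \text{ for }\rho\ge0,\qquad p(\rho)\le C\rho^{1-\alpha},\tag{12}$$
and that $q_{12}^\rho(f_*)=p(\rho)\,c_\alpha40^{-\alpha}/\alpha$. The bounds (12) also hold for $\alpha=2$. Thus the Brownian approximation can fail too, in bounded time and from an open set of initial points.

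## 6 Conclusion

We determined the small-noise limits of heavy-tailed SGD and of its SDE on generic piecewise linear losses, and found the exact step-size condition under which their exit laws agree. At a fixed batch size, SGD does not meet this condition.

Our theorems concern additive stable noise and give no convergence rates. They do not cover training all layers at once, where the loss is piecewise polynomial, or degenerate landscapes with flat regions.

## 7 Appendix

The theorems rely on Lemmas 1–4, proved in Section 7.4, and on Lemmas 5–7, which are stated and proved independently in Section 7.5.

### 7.1 Proof of Theorem 1

We prove a stronger statement that is suited to induction.

**Proposition 1.** *Let $\mathbb A$ be an affine subspace. For Lebesgue-almost every $x\in\mathbb A$ (for $x$ itself if $\mathbb A=\{x\}$), every $y$ and every $\rho\ge0$, there is a law $\Pi^\rho_{x,y}$ such that $X_n\Rightarrow\Pi^\rho_{x,y}$ whenever*
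$$0<\rho_n\to\rho,\qquad \mathbb A\ni x_n\to x,\qquad Y_0=nx_n+y.$$
*If $x$ lies in a stable face, $y$ may be replaced by any bounded sequence without changing the limit.*

*Proof.* Call $(F,G)$ a *collision* if $F$ is unstable, $G>F$ is stable and $v_F-v_G\in G/F$. An admissible curve makes this collision when a piece in $G$ ends on $F$. Call the collision *resolved* if the proposition holds for the cone $g_F$, with $\mathbb A=\operatorname{span}(G/F)$, at almost every point of $G/F$.

**Step 1: regular points.** An *itinerary* is a finite list $(F_0,G_1,F_1,\dots,G_k,F_k)$ in which $G_j$ is an exit of $F_{j-1}$ and $F_j<G_j$. We allow $F_k=\infty$, meaning that the last piece never ends.

By A1, $v_{G_j}\notin T_{F_j}$. The break times of a polygon with a given itinerary are therefore affine functions of its starting point. The starting points in $\mathbb A$ for which the itinerary is possible are described by finitely many linear equations and inequalities, so this set has a null boundary in $\mathbb A$. Call $x$ *regular* if it lies on none of these countably many boundaries. Almost every $x\in\mathbb A$ is regular.

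**Step 2: the conclusion holds at a regular $x$ if all collisions of admissible curves from $x$ are resolved.**

Fix an admissible curve $\gamma$ from $x$, with faces $F_j,G_j$ and break times $0=t_0<t_1<\cdots$. For fixed $k$ and large $n$, there is a polygon from $x_n$ with the same itinerary up to $F_k$, and its break times satisfy $t_j^n\to t_j$. Let $\ell_k^n$ be the affine extension of its $k$-th piece. With $m=n^{1/\alpha}$ and $t\in(t_{k-1},t_k)$, define
$$Z_k^n(t)=m^{-1}P_{G_k}\big(Y_{[nt]}-n\ell_k^n(t)\big),\qquad A_n(t)=\Big\{\sup_{s\le[nt]/n}|X_n(s)-\gamma(s)|<\delta\Big\}.$$

Among the restrictions to $[0,t]$ of admissible curves from $x$, the curve $\gamma$ is isolated. Indeed, any other one first departs from it at one of finitely many break times, along one of finitely many exits. We take $\delta$ small. By Lemma 2, $X_n-\gamma$ then tends to zero in probability on $A_n(t)$, uniformly on $[0,t]$. Decreasing $\delta$ changes $A_n(t)$ only by an event of vanishing probability.

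We prove the following claim by induction on $k$:

> The measures $\mathbb P[A_n(t),\,Z_k^n(t)\in\cdot\,]$ converge weakly, to a limit that does not depend on the approximating sequences.

The claim suffices. There are countably many itineraries, so the total masses of these limits determine every limit law of $X_n$.

We use one observation throughout. Suppose that on $[t,t']$ the curve $\gamma$ either starts on $F$ or reaches it along one piece, and then follows the exit $G'$. Let $U$ be the cone process of $g_F$ driven by $Q_FL$, started at time $[nt]$ from the normal component of $Y$. It equals that component while $X_n\in\operatorname{st}F$, and $\gamma([t,t'])\subset\operatorname{st}F$. Let $V$ be its asymptotic velocity. If $X_n(t)\to\gamma(t)$, Lemmas 2 and 3(b) give, up to an event of vanishing probability,
$$\{X_n\text{ follows }\gamma\text{ on }[t,t']\}=\{V=v_{G'}-v_F\}.\tag{13}$$

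*The first piece.* Put $F=F_0$ and $G=G_1$. If $F$ is stable, then $G=F$ and $\mathbb P[A_n(t)]\to1$. By (10), $Z_1^n(t)\Rightarrow P_GL_t$, also when $y$ is replaced by a bounded sequence.

If $F$ is unstable, then $U_0=Q_Fy$, because $x_n\in F$. We apply Lemma 3(c) and Lemma 7(iii) at a large fixed time $[T]$. Up to an arbitrarily small probability, the event (13) is decided by $U_{[T]}$, and on this event $U$ stays in $\operatorname{st}(G/F)$ afterwards. Then (10) gives
$$Z_1^n(t)=m^{-1}P_G(L_{[nt]}-L_{[T]})+o_{\mathbb P}(1).$$
This increment is independent of $U_{[T]}$. The limit is therefore the law of $P_GL_t$, multiplied by the mass that $\chi^\rho(Q_Fy)$ gives to $v_G-v_F$.

*The induction step.* Let $t\in(t_{k-1},t_k)$ and $t'\in(t_k,t_{k+1})$. Write $G=G_k$, $F=F_k$, $G'=G_{k+1}$, $u=v_G-v_F$ and $u'=v_{G'}-v_F$. By the Markov property and Skorokhod's representation, it is enough to consider deterministic states at time $[nt]$ with
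$$Y_{[nt]}/n\to\gamma(t),\qquad Z_k^n(t)\to z.$$
We must show that the law of $Z_{k+1}^n(t')$ on the event (13) has a limit depending only on $z$ and $\rho$.

Note that $P_F\ell_k^n=P_F\ell_{k+1}^n$. If $F$ is stable, then $G'=F$, and (10) gives the limit $P_F(z+L_{t'-t})$. Otherwise $(F,G)$ is a resolved collision. For large $R$ and $R'$, put
$$s_-=[nt_k^n-Rm],\qquad s_+=[nt_k^n+R'm].$$

*Before $s_-$.* Compare $U$ with the process whose $P_G$-component follows (10) and whose $Q_G$-component is the cone process of the stable cone $g_G$. The two agree until they leave $\operatorname{st}(G/F)$.

The $P_G$-component is $(s-nt_k^n)u+O_{\mathbb P}(m)$, uniformly on $[nt,s_-]$. By Lemmas 6 and 4(a), the $Q_G$-component is $o_{\mathbb P}(n)$ on the first half of this interval, $O_{\mathbb P}(m)$ on the second half, and $O_{\mathbb P}(1)$ at $s_-$. Since $\operatorname{st}(G/F)$ is an open cone containing $-u$, the two processes agree up to $s_-$, except with a probability whose upper limit in $n$ vanishes as $R\to\infty$. When they agree,
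$$U_{s_-}=m(-Ru+Q_F\zeta_n)+O_{\mathbb P}(1),\qquad \zeta_n=Z_k^n(t)+m^{-1}P_G(L_{s_-}-L_{[nt]}).$$
Here $\zeta_n\Rightarrow\zeta=z+P_GL_{t_k-t}$, and $Q_F\zeta$ has a density on $\operatorname{span}(G/F)$.

*Between $s_-$ and $s_+$.* Because of this density, we may apply the resolved collision at scale $m$, conditionally on the past. On the event $-Ru+Q_F\zeta\in G/F$, whose probability tends to one with $R$, we obtain
$$(\zeta_n,\ U_{s_-+m\cdot}/m,\ V)\Rightarrow(\zeta,\beta,V_\infty).$$
The limit does not depend on the sequences. By Lemmas 1 and 3(b), $\beta(s)=(s-R)V_\infty+\zeta'$ for all large $s$, with a random vector $\zeta'$. With probability tending to one as $R'\to\infty$, the point $\beta(R+R')$ is on this last piece and in the corresponding trap of Lemma 7(iii).

*After $s_+$.* From the trap of $G'/F$, the process $U$ stays in $\operatorname{st}(G'/F)$ with probability tending to one. So (10) applies to $G'$ after $s_+$, and it applies to $F$ throughout. Also $L_{s_+}-L_{s_-}=O_{\mathbb P}(m^{1/\alpha})=o_{\mathbb P}(m)$.

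Up to the exceptional events above, the law of $Z_{k+1}^n(t')$ on (13) therefore converges to the law of
$$P_F\zeta+\zeta'+P_{G'}L'_{t'-t_k}\quad\text{on }\{V_\infty=u'\},$$
where $L'$ is an independent copy of $L$. This measure depends on $R$, but not on $R'$ or on the sequences. Letting $R'\to\infty$ and then $R\to\infty$ proves the claim.

**Step 3: every collision is resolved.** Put $u=v_G-v_F$. If $\dim G=\dim F+1$, an admissible curve of $g_F$ started in $G/F$ runs into the apex and leaves along a ray. Lemmas 3(b) and 4(b) identify the law of that ray, so the collision is resolved.

For the other collisions we use induction on the pair $(\operatorname{codim}F,|u|)$, ordered lexicographically. Almost every $x\in G/F$ is regular and not parallel to $u$. Consider a collision $(F'/F,G'/F)$ of an admissible curve of $g_F$ from such an $x$. Since $(g_F)_{F'/F}=g_{F'}$, resolving it is the same as resolving $(F',G')$.

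If $F'>F$, the codimension is smaller. If $F'=F$, the piece that reaches the apex is radial, and on it $g_F(\theta)=|v_{G'}-v_F|$. By (11),
$$|v_{G'}-v_F|\le g_F(x/|x|)=-\langle u,x\rangle/|x|<|u|.$$
In both cases $(F',G')$ precedes $(F,G)$. Step 2, applied to $g_F$, now resolves $(F,G)$. $\square$

Theorem 1 for $\eta>0$ is the case $\mathbb A=\{x\}$. Its last assertion follows from (13), Lemma 4(b) and the Markov property.

For the SDE, Lemma 5(c) provides, for each $n$, a step $\rho_n\in(0,1/n)$ for which the laws of $X_n$ and of the SDE are within $1/n$ in the Prokhorov metric on Skorokhod space. Hence the SDE converges to $\Pi^0_{x,y}$. $\square$

### 7.2 Proof of Theorem 2

Choose $r$ so that the balls $B(\bar w_i,2r)$ are disjoint, and so that gradient curves from $B(\bar w_i,2r)$ stay in the star of $\bar w_i$ and reach $\bar w_i$ by time $1/2$. Choose a smaller concentric ball $D_i$ such that gradient curves from $\overline{D_i}$ stay in $B(\bar w_i,r/2)$.

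Fix a small $\vartheta\in(0,r)$, and call a jump of $L$ *large* if its size exceeds $\vartheta n$. After dividing times by $n^\alpha$ and sizes by $n$, the large jumps form a Poisson process that does not depend on $n$. Its intensity on each axis is $c_\alpha|z|^{-1-\alpha}1_{|z|>\vartheta}\,dz\,dt$. The time $n^\alpha$ for $Y$ corresponds to the time $\varepsilon^{-\alpha}$ for $W$.

The remaining part $\tilde L$ of $L$ is independent of the large jumps. On any fixed window of length $O(n)$, its increments can be coupled to agree with those of a copy of $L$, with probability $1-O(n^{1-\alpha})$.

**Small jumps do not cause transitions.** Let $\omega=(\alpha-1)\log n/(\vartheta n)$. For $|z|\le\vartheta n$ we have $\cosh(\omega z)-1\le(z/\vartheta n)^2n^{\alpha-1}$. Hence each coordinate satisfies $\mathbb Ee^{\omega\tilde L^l_n}\le C_\vartheta$, and Doob's inequality gives
$$\mathbb P\Big[\sup_{s\le n}|\tilde L_s^l|>2\vartheta n\Big]\le C_\vartheta n^{-2(\alpha-1)}.$$
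Fix $T$ and take a union bound over $O(n^{\alpha-1})$ windows. With probability tending to one, $\tilde L$ oscillates by at most $C\vartheta n$ on every window of length $n$ in $[0,Tn^\alpha]$, where $C$ depends only on $d$.

By Lemma 6, for small $\vartheta$ and large $n$, a rescaled path that starts such a window in $D_i$ and makes no large jump stays in $B(\bar w_i,r)$ and ends in $D_i$. So, once in $D_i$, $X_n$ remains in $B(\bar w_i,r)$ until the next large jump.

**The effect of a large jump.** Condition on all the large jumps; their gaps are of order $n^\alpha\gg n$. Suppose that the process has settled in $D_i$. Let $nze_l$ be the next large jump and $s$ the first grid time after it. The drift is frozen during a step, so
$$Y_s=n(\bar w_i+ze_l)+y_n,$$
where $n\bar w_i+y_n$ is the position of the path with this jump removed.

That path is within $rn$ of $n\bar w_i$ at time $s-2n$. By the coupling and Lemma 6, it is within $o_{\mathbb P}(n)$ of $n\bar w_i$ on $[s-n,s]$. Lemma 4(a) gives $y_n\Rightarrow\mu_i^\rho$. By Lemma 5(a), the laws of $y_n$ are uniformly absolutely continuous up to a vanishing error in total variation. They therefore converge on every Borel set.

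Admissible curves from $\bar w_i+ze_l$ stop within a common finite time. Apply Theorem 1 for each fixed $y$, and use Egorov's theorem to integrate over $y_n$. The probability that the process settles in $D_j$ within time $O(n)$ converges to
$$\int\Pi^\rho_{\bar w_i+ze_l,y}[\gamma(\infty)=\bar w_j]\,\mu_i^\rho(dy).$$
A curve that ends at $\bar w_j$ avoids $B(\bar w_{j'},2r)$ for all $j'\ne j$.

There are finitely many large jumps before $Tn^\alpha$, so we can repeat this argument using the Markov property. The limit is a thinning of the Poisson process with rates (8), since $|z|\le\vartheta$ contributes nothing to (8). At any fixed rescaled time, the argument used at time $s$ shows that the process is within $o_{\mathbb P}(1)$ of its current minimum. This proves both assertions for $\eta>0$.

For the SDE, approximate as in Section 7.1, now on the time interval $[0,\varepsilon^{-2\alpha}]$. Up to a negligible error, its exit time with radius $r$ lies between those of the scheme with radii $2r$ and $r/2$. For small $r$ these have the same limit. $\square$

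### 7.3 Proofs of Theorem 3 and the Corollaries

**The landscape.** The functions $f_1$ and $f_2$ are convex and coercive. Their unique minimizers are $\bar w_1$ and $\bar w_2$, because the gradients active at these points satisfy, respectively,
$$(-2,-1)+(-1,1)+3(1,0)=0,\qquad(-2,10)+10(-1,-1)+12(1,0)=0.$$
If $f_2<f_1$, then $y-x$ exceeds $-y-x$, $x-23$ and $10y-2x$. This forces $y>0$ and $x<13$. Also $f_2(\bar w_2)=-12<-10=f_1(\bar w_2)$. So $\bar w_1$ and $\bar w_2$ are exactly the local minima of $f_*$.

In the plane, A1 says that no edge is parallel or orthogonal to the gradient of an adjacent cell. An edge between gradients $u$ and $u'$ is orthogonal to $u-u'$. The gradients here are
$$(-2,10),\quad(-2,-1),\quad(-1,1),\quad(-1,-1),\quad(1,0).$$
No two are parallel, and $\langle u,u'\rangle\ne|u|^2$ for all distinct $u,u'$ among them. To obtain a convex complex, cut along lines in two generic directions through every vertex. Then A1 holds.

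**The rates.** In the strip $13<x<20$, all cell velocities have a positive first coordinate. Gradient curves from $\{x\ge20\}$ therefore stay in that half-plane, follow the convex function $f_1$, and reach $\bar w_1$. Every jump of at least $9$ to the right from $\bar w_2$ lands there, so $q_{21}^\rho\ge c$. Small jumps return to $\bar w_2$, so $q_{21}^\rho\le C$.

From $\bar w_1$, only leftward jumps leave $\{x\ge20\}$. They land at a point $(x_0,-10)$, where the velocity is $(2,1)$. If $x_0>-20$, the curve meets the lower valley and returns to $\bar w_1$. If $x_0<-20$, it meets the negative axis and reaches the fork. Thus
$$q_{12}^\rho(f_*)=p(\rho)\,c_\alpha40^{-\alpha}/\alpha,$$
and $p(\rho)>0$ for all $\rho\ge0$ by Lemma 4(b).

**The upper bound in (12).** Divide space and time by $\rho$. The cone process of $g$ then has step $1$ and noise $\rho^{1/\alpha-1}L$, so the bounds (5) gain a factor $\rho^{1-\alpha}$. Use Lemma 7 with $\bar\rho=1$ and $K_0\ge40$.

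Start far out in the set $\mathcal C_a$ around the negative axis, and iterate Lemma 7(iv) with $s=0$. The failure probabilities form a geometric series. Outside an event of probability $C\rho^{1-\alpha}$, the process reaches a point with $-K_0<x\le-K_0/4$ and $|y|\le|x|$.

Outside another such event, the noise in each of the next $N$ steps is at most $1/100$ in each coordinate, where $N$ is a large constant. During these steps $x$ increases by between $0.99$ and $2.01$ per step, and the table in Section 5 gives the following.

1. While $y>3$, the point is in $S_1$ and $y$ drops by at least $9.99$ per step. So $y\le3$ is reached before $x$ becomes positive. This bound persists while $x\le11$, because $y$ increases only from $S_2\cup S_4$, where $y<1$.
2. Consider the first time that $x\ge3$, so that $x<5.01$. A point in $S_2$ moves to $S_1$, and a point in $S_1$ moves to $\{y<0\}$. Within two steps the process is in $\{x\ge3,\ y<0\}$.
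3. This set is invariant. On it, $h=y+x/2$ changes by $-1/2\pm0.015$ when $h>0$, and by $2\pm0.015$ when $h<0$. After a bounded number of steps, $|h|$ stays below $3$ while $x$ grows.

For a suitable $N$, the process is then in the trap $\mathcal T_{K_0}$ of the lower valley. By Lemma 7(iii), it escapes along that valley, outside a last event of probability $C\rho^{1-\alpha}$. This proves (12).

**Scaling.** The recursion for $\lambda f$ with parameters $(\eta,\varepsilon)$ is the recursion for $f$ with parameters $(\lambda\eta,\lambda^{-1/\alpha}\varepsilon)$. The rescaled time $\varepsilon^\alpha k\eta$ is unchanged. Hence
$$q_{ij}^\rho(\lambda f)=q_{ij}^{\rho'}(f),\qquad\rho'=\lambda^{\alpha/(\alpha-1)}\rho.$$
Together with (12), this proves Theorem 3. $\square$

*Proof of Corollary 1.* Sufficiency is Theorem 2 with $\rho=0$. For necessity, pass to a subsequence along which $\rho_n\to\rho\in(0,\infty]$. If $\rho<\infty$, Theorems 2 and 3 give different exit laws on $\lambda f_*$ for large $\lambda$.

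If $\rho=\infty$, start from $\bar w_1$ on $f_*$. In Section 7.2, the confinement between large jumps and the $o_{\mathbb P}(n)$ bound before each jump use only Lemma 6. That lemma needs only $\rho_n/n=\eta\to0$.

After almost every large jump, the path therefore returns to $\bar w_1$ or comes close to $(-1,0)$. In the second case it is in $\mathcal C_a$, at a distance of order $n\gg\rho_n$ from the apex. The proof of (12) shows that, with probability $1-O(\rho_n^{1-\alpha})$, it leaves the origin at linear speed along the lower valley. It then returns to $\bar w_1$. So $\varepsilon^\alpha\tau\to\infty$ in probability, whereas $q_{12}^0>0$. $\square$

*Proof of Corollary 2.* The first part is Theorem 3 with $\rho=b\sigma^{-\alpha/(\alpha-1)}$.

For the second, take the loss $\lambda\sum_{l=1}^Nf_*(w_l)$ on $\mathbb R^{2N}$. It satisfies A1 on the product complex, and its $N$ blocks evolve independently. The minimum $(\bar w_1,\dots,\bar w_1)$ has stationary probability $(1+q_{12}/q_{21})^{-N}$. For the SDE, the ratio $q_{12}/q_{21}$ is positive and does not depend on $\lambda$, so choose $N$ large. For SGD, the ratio vanishes as $\lambda\to\infty$, so then choose $\lambda$ large. $\square$

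### 7.4 Proofs of Lemmas 1–4

*Proof of Lemma 1.* By (6) and compactness, it suffices to treat cones. We use induction on the dimension, the case of dimension zero being trivial. By the induction hypothesis, $\gamma$ has finitely many pieces on any interval that it spends in the star of a face $G\ne\{0\}$.

By (11), the set $\{\gamma=0\}$ is an interval, possibly empty. On each remaining interval, with $G$ the current face,
$$(g\circ\theta)'=-\big|v_G-\langle v_G,\theta\rangle\theta\big|\,|\theta'|.$$
The first factor is bounded below outside any neighborhood of the finite set $\Theta=\{\pm v_G/|v_G|:G\neq\{0\}\}$. Since $g\circ\theta$ is bounded, $\theta$ has finite length outside such a neighborhood.

The limit set of $\theta$ at either end of the interval is connected. If it had more than one point, it would contain a point outside $\Theta$, near which $\theta$ would have infinite length. So $\theta$ converges at each end, and near that end $\gamma$ lies in the star of a single face other than the apex. The compact remainder is covered by finitely many intervals of the same kind. $\square$

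*Proof of Lemma 2.* By Lemma 6 and (5), $(X_n)$ is tight and its limits are gradient curves. A piece in an unstable face $F$ contains a rational time interval, on which the normal component vanishes. By the Markov property and the portmanteau theorem, it suffices to show the following for an unstable cone and some $c_1>0$:
$$\sup_{Y_0,\rho}\mathbb P[A]\to0\quad\text{as }m\to\infty,\qquad A=\Big\{\sup_{t\le3m}|Y_t|\le c_1m\Big\}.$$

An unstable cone takes a negative value. Otherwise it would attain its minimum inside a face $G\ne\{0\}$, which would give $v_G=0$, contrary to A1. So Lemma 7(ii) applies, with a unit vector $\theta$. With $c$ from Lemma 7, choose $c_1\le c$ such that $c_1\operatorname{Lip}(g)<c/2$.

Take $N$ grid times in $[m,2m]$, at least $1+\bar\rho$ apart. By Lemma 7(i) and (5), each such time $t$ satisfies $\mathbb P[A,|Y_t|>K]\le CK^{1-\alpha}$. So, on $A$ and outside an event of probability $2CK^{1-\alpha}$, at least $N/2$ of these times have $|Y_t|\le K$.

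By Lemma 5(b), each such visit is followed, within time $1+\bar\rho$, by a grid visit to $B(K\theta,1)$ with conditional probability at least $c_K>0$. After the first visit of this kind, Lemma 7(ii) gives $g(Y_{3m})\le-cm/2$, outside probability $CK^{1-\alpha}$. This is incompatible with $A$. Hence, for large $m$,
$$\mathbb P[A]\le CK^{1-\alpha}+(1-c_K)^{N/2}.$$
Let $N\to\infty$ and then $K\to\infty$. $\square$

*Proof of Lemma 3.* In a stable cone, Lemma 6 gives $V=0$, and all the claims follow. Suppose that the cone is unstable.

By Lemma 1, an admissible curve has an unbounded last piece, in a stable face $G\ne\{0\}$. Then $v_G\in\overline G$. If $v_G$ belonged to a face $F<G$, we would have $v_F=P_Fv_G=v_G$, contrary to A1. So $G$ is an exit, and the curve lies in the open trap $\mathcal T_1(G)$ at all large times.

For fixed $T$, Lemma 7(iii) and (5) give
$$\mathbb P\big[Y_{[mT]}/m\in\mathcal T_1(G)\ \text{ and }\ Y_t/t\not\to v_G\big]\le Cm^{1-\alpha}.$$
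Let $m\to\infty$ along a subsequence given by Lemma 2, and then let $T\to\infty$. For a fixed starting point and step this proves (a), and in general it proves (b).

Admissible curves from the apex are rays, so (b) gives the uniform convergence in (c). Since $V$ takes finitely many values, the continuity of $\chi^\rho(y)$ then follows from Lemma 5(c). $\square$

*Proof of Lemma 4.* We use a standard oscillation argument. Let $B$ be a unit ball, $D\supset B$, and $|u|\le1$. Suppose that two laws $\nu,\nu'$ give mass at least $c$ to every Borel set filling half of $B$, and mass at most $\beta$ to $D^c$. Then
$$|\nu(u)-\nu'(u)|\le(1-c/2)\operatorname{osc}_Du+4\beta.\tag{14}$$
Indeed, on at least half of $B$, the function $u$ lies on one side of the midpoint of its range over $D$.

(a) Lemma 6 gives $\sup_{s\le4t_m}|Y_s|=o_{\mathbb P}(t_m)$. Lemma 7(i) and (5) then give
$$\limsup_m\mathbb P[|Y_{t_m}|>K]\le CK^{1-\alpha}.\tag{15}$$
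Applying Lemma 7(i) at every $s\in[t_m,3t_m]$, with $K=K_0+2\delta^{-1}\sup_{s\le4t_m}|L_s|$, gives the bound on the supremum.

Let $\varphi$ be continuous with $|\varphi|\le1$. Put
$$u_t^\rho(y)=\mathbb E_y\varphi(Y_{[t]}),\qquad\omega=\sup_R\,\limsup_{t\to\infty}\,\sup_\rho\,\operatorname{osc}_{B(0,R)}u^\rho_t.$$
Fix $R$ and $K$. By (15) and Lemma 5(b), at a sufficiently large grid time the laws of $Y$ started in $B(0,R)$ satisfy the hypotheses of (14). Here $B=B(0,1)$, $D=B(0,K)$ and $\beta=CK^{1-\alpha}$, and $c,C$ do not depend on $R$, $K$ or $\rho$. The Markov property yields $\omega\le(1-c/2)\omega+CK^{1-\alpha}$. Letting $K\to\infty$ gives $\omega=0$.

Now condition at time $t_m-[T]$ and use (15). We find that $\limsup_m|\mathbb E\varphi(Y_{t_m})-u_T^{\rho_m}(0)|\to0$ as $T\to\infty$. For $T\notin\rho\mathbb Z$, Lemma 5(c) shows that $u_T^{\rho_m}(0)$ has a limit depending only on $T$ and $\rho$. Together with the tightness in (15), this proves (a).

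(b) Fix $s\ge0$ and start in $se+\mathcal C_a$. Apply Lemma 7(iv) repeatedly, and stop at the first time $S$ at which the level $k=\langle Y,e\rangle-s$ is below $K_0$ or a stage has violated its noise bound.

A stage at level $k$ violates the bound with probability at most $Ck^{1-\alpha}$. If $k\le cK$, it ends outside $B(se,K)$ with probability at most $CkK^{-\alpha}$. The levels decrease geometrically, so summing gives
$$\mathbb P[|Y_S-se|>K]\le CK^{1-\alpha},\tag{16}$$
uniformly in $s$, in $\rho$ and in the starting point. By Lemma 5(b), the law of $Y$ at the first grid time after $S+1$ satisfies the hypotheses of (14), with $B=B(se,1)$, $D=B(se,K)$ and $\beta=CK^{1-\alpha}$.

Fix an exit $G$ and let $u^\rho(y)=\mathbb P_y[V=v_G]$. By the strong Markov property, $u^\rho(y)$ is the mean of $u^\rho$ under the law just described. Let $\omega(R)$ be the supremum over $\rho$ of the oscillation of $u^\rho$ on $\mathcal C_{a/2}\setminus B(0,R)$.

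Given $R$ and $K$, choose $s$ so large that this set contains $B(se,K)$. All sufficiently distant points of $\mathcal C_{a/2}$ lie in $se+\mathcal C_a$. Hence
$$\omega(\infty)\le(1-c/2)\,\omega(R)+CK^{1-\alpha},$$
which gives $\omega(\infty)=0$. So $\chi^\rho(y)$ converges as $|y|\to\infty$ in $\mathcal C_{a/2}$, uniformly in $\rho$. By Lemma 3(c), its limit $\pi^\rho$ extends continuously to $[0,\bar\rho]$.

Finally, use (16) with $s=0$, then Lemma 5(b) to enter a distant part of the trap of $G$, and then Lemma 7(iii). This bounds the probability of $G$ from below, uniformly in $\rho\le\bar\rho$. $\square$

### 7.5 Technical Results

**Lemma 5.** *Let $Y_t=y+\int_0^t\beta_s\,ds+L_t$ in a subspace of dimension $d'$, where $\beta$ is adapted and $|\beta|\le M$.*

*(a) For $0<h\le t$ and Borel $A$, $\ \mathbb P[Y_t\in A]\le Ch^{1-1/\alpha}+Ch^{-d'/\alpha}\operatorname{vol}(A)$.*

*(b) Given $R$ and $T$, there is $c>0$ such that $\mathbb P[Y_t\in A]\ge c$ whenever $t\in[1,T]$, $|z-y|\le R$ and $A$ fills half of $B(z,1)$.*

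*(c) For a fixed landscape and starting point, the solution $Y^\rho$ of (9) is continuous in law, in Skorokhod space, as a function of the step $\rho\ge0$. Here $Y^0$ is the weak solution of the SDE, which exists and is unique in law.*

*Proof.* Itô's formula applied to $p_{h-s}*\varphi$ gives
$$\mathbb E\varphi(Y_h)=p_h*\varphi(y)+\int_0^h\mathbb E\big\langle\beta_s,\nabla p_{h-s}*\varphi(Y_s)\big\rangle\,ds.\tag{17}$$
So the laws of $Y_h$ and $y+L_h$ differ by at most $Ch^{1-1/\alpha}$ in total variation. Conditioning at time $t-h$ proves (a).

For (b), take $h$ small and average over $x\in B(z,2)$. This produces a point $x$ with $\mathbb P[x+L_h\in A]\ge2^{-d'-2}$. By (17), for small enough $h$ and $r$, chosen independently of $A$, the conditional probability of $Y_t\in A$ is at least $2^{-d'-3}$ when $Y_{t-h}\in B(x,r)$.

Now choose a small $h'$ with $Mh'<r/2$. At time $t-h-h'$, the process is within a fixed distance of $y$ with probability at least $1/2$. From there, the positivity of $p_{h'}$ bounds the probability of $Y_{t-h}\in B(x,r)$ from below.

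For (c) with $\rho>0$, drive all the schemes by the same $L$. Almost surely, all grid points after the first lie in cells, where $\nabla f$ is locally constant. Pathwise convergence follows step by step.

As $\rho\to0$, the drift parts are uniformly Lipschitz, so the schemes are tight jointly with $L$. By (a), any limit lies in a cell at almost every time. The drift therefore passes to the limit, which is a weak solution.

By (17), the total variation distance $\Delta(t)$ between the marginals of two solutions with the same initial law satisfies $\Delta(t)\le C\int_0^t(t-s)^{-1/\alpha}\Delta(s)\,ds$. Hence $\Delta=0$. The same identity holds for all solutions of the martingale problem. For a martingale problem, uniqueness of the one-dimensional marginals from every initial law implies uniqueness in law [24, Theorem 4.4.2]. $\square$

The last two lemmas are deterministic. An *Euler path* is a solution of (9), driven by any càdlàg function $L$, whose grid points after the first lie in cells. The random scheme is almost surely an Euler path.

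**Lemma 6.** *Let $m\to\infty$, and consider Euler paths for $f_m$ with steps $o(m)$, on time windows of length $mT$. Suppose that $Y/m$ is bounded at some time of the window and that the oscillation of $L$ over the window is $o(m)$. After dividing space and time by $m$, a subsequence converges uniformly to a gradient curve of $f$.*

*Proof.* The drift parts are uniformly Lipschitz, so a subsequence converges uniformly to a Lipschitz curve $\gamma$. Near any time $t$, the rescaled paths eventually lie in the star of the face containing $\gamma(t)$. Apart from one negligible step, their drifts then lie in the convex set $-\partial f(\gamma(t))$. So do the difference quotients of $\gamma$ near $t$. $\square$

**Lemma 7.** *Let $g$ be a cone satisfying A1. There are $a,c,\delta\in(0,1/2)$ and $K_0$ such that the following hold for all $K\ge K_0$ and all Euler paths with step at most $\bar\rho$.*

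*(i) Let $m\le t$. If $|Y_s|\le cm$ and $|L_s-L_t|\le\delta(K+|s-t|)$ whenever $|s-t|\le m$, then $|Y_t|\le K$.*

*(ii) If $g$ takes a negative value, there is a unit vector $\theta$ with the following property. If $|Y_0-K\theta|\le1$ and $|L_t|\le\delta(K+t)$ for all $t$, then $g(Y_t)\le-c(K+t)$ for all $t$.*

*(iii) Let $G\ne\{0\}$ be an exit. If $|Y_0-Kv_G|\le aK$ and $|L_t|\le\delta(K+t)$ for all $t$, then $Y_t/(K+t)$ stays in a fixed compact subset of $\operatorname{st}G$. If also $L_t=o(t)$, then $Y_t/t\to v_G$. We call*
$$\mathcal T_R(G)=\bigcup\nolimits_{K\ge R}B(Kv_G,aK),\qquad R>0,$$
*the traps of $G$.*

*(iv) Let $H$ and $e$ be as in Lemma 4(b), and let $\mathcal C_a=\{y:|Q_Hy|\le a\langle y,e\rangle\}$. Suppose that $s\ge0$, $Y_0\in se+\mathcal C_a$ and $\langle Y_0,e\rangle=s+K$. If $|L|\le\delta K$ up to time $t=[K/(2|v_H|)]$, then $Y$ stays in $\operatorname{st}H$ up to time $t$, and*
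$$Y_t\in se+\mathcal C_a,\qquad\langle Y_t,e\rangle-s\in[K/4,3K/4].$$

*Proof.* In each part we first choose $a$ or $c$ small. We then assume that there are counterexamples with $\delta\to0$ and $K\to\infty$, and apply Lemma 6.

(i) By (11), $(|\gamma|^2)''\ge2\kappa$ away from the apex. So a gradient curve with $|\gamma(0)|=1$ satisfies $|\gamma(s)|^2\ge1+\kappa s^2$ in at least one direction of time. With $T=3/\sqrt\kappa$, its norm exceeds $3$ somewhere on $[-T,T]$. Take $c\le1/(3T)$.

Suppose that $|Y_t|>K$. Choose $u\in[t-m,t+m]$ at which $|Y_u|-|u-t|/(2T)$ is within $1$ of its supremum and is at least $|Y_t|$. Put $R=|Y_u|$. Then
$$K+\frac{|u-t|}{2T}\le R\le cm,$$
so the window $|s-u|\le TR$ lies in $[t-m,t+m]$. On this window, $|Y_s|\le3R/2+1\le2R$, and $L$ oscillates by at most $2\delta(1+3T)R$. Rescaling by $R$ gives a gradient curve with $|\gamma(0)|=1$ and $|\gamma|\le2$ on $[-T,T]$. This is a contradiction.

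(ii) Choose $\theta$ with $g(\theta)<0$, and take $2c\le\min(\kappa,|g(\theta)|)$. Let $t$ be the first time of violation and rescale by $K+t$. Along a subsequence, $K/(K+t)\to k\in[0,1]$.

The limit curve starts at $k\theta$ and satisfies $g(\gamma(s))\le-c(k+s)$ for $s<1-k$. It therefore avoids the apex on $(0,1-k)$, and (11) gives $g(\gamma(1-k))\le-2c$. The violation gives $g(\gamma(1-k))\ge-c$, a contradiction.

(iii) Fix $r$ with $\overline{B(v_G,r)}\subset\operatorname{st}G$. Let $t$ be the first time at which $|Y_t-(K+t)v_G|\ge r(K+t)$, and rescale as in (ii). The limit curve lies in $\operatorname{st}G$ on $(0,1-k]$.

On this interval, $P_G\gamma(s)-(k+s)v_G$ is constant, with norm at most $a$. Since $g_G$ is stable, $|Q_G\gamma|\le Ca$. Hence $|\gamma(1-k)-v_G|\le(1+C)a$, which is a contradiction when $(1+C)a<r$.

If $L_t=o(t)$, then (10) gives $P_GY_t/t\to v_G$. Lemma 6 in the stable cone $g_G$ gives $Q_GY_t/t\to0$.

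(iv) In $\operatorname{st}H$, the recursion commutes with translation by $se$, and $se+\operatorname{st}H\subset\operatorname{st}H$. We may therefore take $s=0$.

Consider a gradient curve started in $\mathcal C_a$ at level $\langle\gamma(0),e\rangle=1$. Its level decreases at speed $|v_H|$. Its normal component is at most $Ca$ and vanishes after time $Ca$. For small $a$, the curve stays in $\operatorname{st}H$ and is at $e/2$ at time $1/(2|v_H|)$. Lemma 6 gives the claim. $\square$
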